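# Tight Non-Asymptotic Bounds for Cross-Entropy Estimation between Neural Auto-Regressive Language Models: The Token Complexity of Every Target

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-entropy (CE) between two Neural Auto-Regressive Language Models (NARLMs) is usually estimated by sampling, with guarantees that are worst-case over the target distribution. This article determines the optimal trade-off between error and number of tokens for *each individual target*, up to universal constants and at every confidence level of at least 3/4. The upper bound covers LSTM, GRU and Transformer test models. The lower bound already holds for GRUs, against adaptive estimators that know the target. At a fixed horizon, one estimator attains the optimum for all targets at once. With an end-of-sequence token, it does so up to a length-dependent factor that we prove necessary. As a consequence, every bounded NARLM with an end-of-sequence token admits a token complexity polynomially smaller than the Monte Carlo rate $\epsilon^{-2}$, and we compute the exact exponent.

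## 1 Introduction

Language models are trained, compared and distilled by means of their cross-entropy. For deterministic and unambiguous probabilistic automata, this quantity can be computed exactly (Carrasco, 1997; Cortes et al., 2006). For neural models it is estimated, and every token costs a forward step of the networks.

Our starting point is Theorem 1 of Anonymous (n.d.). Let $\rho$ measure the norm of the output matrix of an LSTM/GRU, divided by its temperature. That theorem states that $\tilde O(\rho/\epsilon^2)$ sampled prefixes give an $\epsilon$-approximation of the CE. With an end-of-sequence (*eos*) token, the bound acquires a factor of the mean length and requires an oracle whose implementation for neural targets was left open. We show that both the norm and the mean length must be squared, and that the corrected bound is optimal for estimators that see only samples (Proposition 1). To go further, we use the target's next-token probabilities, which a NARLM computes whenever it generates a token.

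These probabilities have been used before. Amini et al. (2025) and Re et al. (2026) use them to seek a smaller variance for averages over independent sequences. Kool et al. (2019) and Vilnis et al. (2023) draw dependent sequences. Price et al. (2026) prove that total variation distance at horizon $L$ takes $\Theta(L/\epsilon^2)$ logit queries in the worst case. We know of no earlier result that gives the optimal cost for a given target.

We consider two problems, for a *target* $P$ and a *test model* $Q$:

1. The case with *eos*: approximate $CE(P,Q)=\mathbb E_{w\sim P}\log\frac1{Q(w)}$.
2. The case without *eos*: given $L\ge1$, approximate $CE_L(P,Q)=\frac1L\mathbb E_{w\sim P^{(L)}}\log\frac1{Q^{(L)}(w)}$, where $P^{(L)}$ is the law of the first $L$ tokens.

**Question:** *For a given target, what is the smallest number of tokens with which the CE can be estimated for all test models of a given norm? Can this number be reached without knowing the target in advance?*

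Section 3 answers both parts (Theorem 1). The optimum balances a set of prefixes evaluated exactly against the remaining probability mass, weighted by the square root of its distance from that set. Section 4 derives explicit rates (Theorem 2). All proofs are in Appendix A.

## 2 Background

Let $\Sigma$ be a finite alphabet containing two distinct tokens $\mathtt 0$ and $\mathtt 1$. The set $\Delta$ is $\Sigma$, enlarged by *eos* when that token is used. The empty string is $w_\varnothing$, and $v\preceq w$ means that $v$ is a prefix of $w$. Logarithms are natural. Throughout, $\delta\in(0,1/4]$ and $u=\log(1/\delta)$. An estimator *has error $\epsilon$* if its output is within $\epsilon$ of the true value with probability at least $1-\delta$.

### 2.1 Stochastic languages as weighted trees

Write $\vec P(w)$ for the probability that a sequence drawn from $P$ starts with $w$. A *target* is one of the following two objects.

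1. **An infinite stochastic language (ISL)**, that is, a law on $\Sigma^\infty$, together with a horizon $L$. We set $\mathcal V=\Sigma^{<L}$ and $a_w=\vec P(w)/L$.
2. **A finite stochastic language (FSL)**, that is, a law on $\Sigma^*$, which is *prefixial-bounded*: $\|P\|_p:=\sum_w\vec P(w)=1+\mathbb E|w|<\infty$. We set $\mathcal V=\Sigma^*$ and $a_w=\vec P(w)$.

After a prefix of probability zero, $P(\cdot|w)$ is fixed arbitrarily. In both cases the chain rule gives the decomposition of Carrasco (1997):

$$CE=\sum_{w\in\mathcal V}a_wf(w),\qquad f(w)=\sum_{\sigma\in\Delta}P(\sigma|w)\log\frac1{Q(\sigma|w)}.\tag{1}$$

For $a_v>0$, the expected number of tokens generated after $v$, counting *eos*, is $\ell(v)=\sum_{w\succeq v}a_w/a_v$. Put

$$\lambda=\sup_v\ell(v),\qquad\lambda_-=\inf_v\ell(v)\ge1,\qquad\chi=\sqrt{\lambda/\lambda_-}.$$

An ISL has $\ell(v)=L-|v|$ and $\lambda=L$. An FSL whose *eos* probability is always at least $\gamma$ has $\lambda\le1/\gamma$.

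### 2.2 Trunks

A *trunk* is a finite, possibly empty, prefix-closed set $S\subseteq\mathcal V$. Let $d_S(w)$ be the number of prefixes of $w$, including $w$ itself, that lie outside $S$. The *frontier* of $S$ is $\partial S=\{v:d_S(v)=1\}$.

**Definition 1.** *For $\beta>0$ and an integer $B\ge1$, let*

$$\Psi_\beta(S)=\sum_{w\notin S}a_w\min\Big\{1,\sqrt{\beta\,d_S(w)}\Big\},\qquad\mathcal E(B)=\min_{\text{trunks }S,\ |S|\le B}\Psi_{u/B}(S).$$

The function $\mathcal E$ depends only on the target and on $\delta$. We also use the moments $\Phi_s(S)=\sum_{w\notin S}a_wd_S(w)^s$, and write $\Phi=\Phi_{1/2}$.

**Lemma 1.** *If $\lambda<\infty$, every trunk satisfies:*

1. *$\Phi_s\le s\lambda\Phi_{s-1}$ for all real $s\ge1$.*
2. *$\frac13\sqrt{\lambda_-}\,\Phi_0\le\Phi\le\sqrt\lambda\,\Phi_0$, and $\Phi_1\le\sqrt{2\lambda}\,\Phi$.*
3. *$\Psi_\beta\le\sqrt\beta\,\Phi$. If $\beta\le1/(4\lambda)$, then also $\Psi_\beta\ge\frac12\sqrt\beta\,\Phi$.*

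### 2.3 Neural Auto-Regressive Language Models

A NARLM has next-token law $Q(\cdot|w)=\mathrm{softmax}(W^\top F(w)/T)$, where $F:\Sigma^*\to\mathbb R^n$, $W$ is the output matrix and $T$ is the temperature. It has *logit range $\rho$* if all entries of $W^\top F(w)/T$ lie in $[-\rho/2,\rho/2]$. In that case

$$0\le f\le R:=\rho+\log|\Delta|.$$

A NARLM with bounded $F$ is called *bounded*. It has a finite logit range, so as a target it has $\lambda<\infty$.

• **LSTMs/GRUs.** Since $F(w)\in[-1,1]^n$, we may take

$$\rho=\frac2T\max_\sigma\|W_{:\sigma}\|_1.\tag{2}$$

Anonymous (n.d.) minimizes $\max_\sigma\|W_{:\sigma}\|_p\,n^{1/q}$ over conjugate exponents $p,q$. By Hölder's inequality the minimum is at $p=1$, so (2) is the same parameter.

• **Transformers with a final normalization layer.** Here $F(w)=\mathbf g\odot z(w)+\mathbf b$ with $\|z(w)\|_2\le\sqrt n$. By Cauchy–Schwarz we may take
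$$\rho=\frac2T\max_\sigma\big(\sqrt n\,\|\mathbf g\odot W_{:\sigma}\|_2+|W_{:\sigma}^\top\mathbf b|\big).$$

### 2.4 Oracles

Anonymous (n.d.) uses two sampling oracles. `GEN` returns a prefix of an ISL, of uniformly random length. `PSO` returns $w$ with probability $\vec P(w)/\|P\|_p$. Hoeffding's inequality, which involves the square of the range, shows that $O(R^2u/\epsilon^2)$ and $O(\|P\|_p^2R^2u/\epsilon^2)$ samples suffice, respectively. The squares cannot be removed.

**Proposition 1.** *Let $0<\epsilon\le\rho/8$. Suppose an estimator knows $Q$, sees the target only through $N$ independent samples, and has error $\epsilon$ for all targets and all GRUs satisfying (2). Then*

$$N\ge\frac{k^2\rho^2}{88\,\epsilon^2}\log\frac1{4\delta}.$$

*For ISLs sampled by* `GEN`*, this holds with $k=1$. For FSLs sampled directly or by* `PSO`*, it holds for every integer $k\ge1$, already on targets with $\|P\|_p=k+1$.*

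From now on we count tokens, by means of the following oracle.

**Definition 2.** *The oracle* `NEXT`*$(w)$ returns $P(\cdot|w)$ and $Q(\cdot|w)$. It may be called on $w\in\mathcal V$ only after it has been called on every proper prefix of $w$. An estimator has budget $B$ if it never makes more than $B$ calls.*

A call is one forward step of each network from a stored state. For an empirical target, $P(\cdot|w)$ is read from a trie of the corpus. Once the trunk $S$ has been evaluated, reaching $w$ costs $d_S(w)$ further calls.

## 3 Tight non-asymptotic bounds for CE estimation between NARLMs

The analysis has two phases.

1. **Model-agnostic upper bounds.** We attain an error of order $R\,\mathcal E(B)$ using only the fact that $0\le f\le R$.
2. **A norm-dependent lower bound.** We show that, for each target, GRUs force every estimator to make an error of this order.

### 3.1 Model-agnostic upper bounds

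Assume $0\le f\le R$. We first allow the estimator to be designed for the target.

**Lemma 2.** *For every target and every $B\ge1$, there is an estimator with budget $5B$ and error $4R\,\mathcal E(B)$.*

That estimator starts from an optimal trunk. The next one finds its trunk as it runs.

**Definition 3** (Best-first estimator $\mathrm{BF}(m)$). *For an ISL, let $\ell_0=m/(8u)$ and $h(v)=\sqrt{\min\{L-|v|,\ell_0\}}$. For an FSL, let $h(v)=1$.*

1. *Start from $G=\emptyset$. Repeat $m$ times: call* `NEXT` *on a node $v\in\partial G$ maximizing $a_vh(v)$, and add it to $G$. Stop early if no positive weight remains.*
2. *Let $\mathcal F=\partial G$. For an ISL, delete from $\mathcal F$ the nodes with $L-|v|>\ell_0$. Put $H=\sum_{v\in\mathcal F}a_vh(v)$.*
3. *If $H>0$, spend $m$ further calls on independent rollouts. A rollout draws $v\in\mathcal F$ with probability $a_vh(v)/H$ and continues it under $P$, until eos or length $L$. Its value is $Y=\frac H{h(v)}\sum_wf(w)$, where $w\succeq v$ ranges over the prefixes at which it draws a token.*
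4. *Output $\sum_{w\in G}a_wf(w)$ plus the mean value of the completed rollouts (zero if there are none).*

The weights on $\partial G$ are known from earlier calls, so $\mathrm{BF}(m)$ has budget $2m$. It needs neither $R$, nor $\lambda$, nor the `PSO` oracle.

Its ingredients are classical. Summing heavy terms exactly and sampling the others appears in Fearnhead and Clifford (2003) and Liu et al. (2019). Rollouts on trees go back to Knuth (1975), and the square root comes from cost-weighted allocation in stratified sampling (Cochran, 1977). Our contribution is the guarantee for each target and its optimality.

#### 3.1.1 Infinite Stochastic Languages

Below a node $v\in\partial S$, every level of the tree has total weight $a_v$. Reversing the order of these levels exchanges $d_S(w)$ with $L-|w|$. Hence, for every function $\varphi$,

$$\sum_{w\notin S}a_w\,\varphi(d_S(w))=\sum_{w\notin S}a_w\,\varphi(L-|w|).\tag{3}$$

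The terms on the right do not depend on $S$. A greedy search therefore finds an optimal trunk.

**Lemma 3.** *For every ISL and every $B\ge1$, $\mathrm{BF}(B)$ has error $17R\,\mathcal E(B)$.*

#### 3.1.2 Finite Stochastic Languages

For an FSL, the remaining length is not visible from the frontier. This costs a factor $\chi$ in the budget.

**Lemma 4.** *For every FSL with $\lambda<\infty$, every $B\ge4\lambda u$ and every $m\ge2\chi B$, $\mathrm{BF}(m)$ has error $68R\,\mathcal E(B)$.*

### 3.2 A matching norm-dependent lower bound

We first bound the cost of summation on an arbitrary finite weighted tree.

**Lemma 5.** *Let $\mathcal V$ be a finite rooted tree with weights $a_w\ge0$. Suppose a randomized adaptive algorithm reads at most $B$ coordinates of $x\in[-1,1]^{\mathcal V}$, each after its parent, and estimates $\sum_wa_wx_w$ with error $\eta$ for every $x$. Then $\eta\ge\mathcal E(4B)/182$.*

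The proof uses a random input, following Bakhvalov (1959); see Kunsch and Rudolf (2019) for such bounds at high confidence. The difficulty here is that paths share their cost, so the hard input depends on the trunk that the algorithm explores. Choosing a trunk at random does not settle the matter, because an adaptive algorithm might detect the choice. We instead obtain a mixture of trunks from the minimax theorem and superpose them in a single Gaussian process.

The second step realizes these inputs by GRUs. The realization is exact, so a reply at one prefix leaks nothing about the values at other prefixes.

**Lemma 6.** *For every $K$ and every $y\in[-\frac34,\frac34]^{\Sigma^{\le K}}$, there is a GRU with a hidden unit that equals $y_w$ after reading $w$, for all $w\in\Sigma^{\le K}$.*

We can now state the main result.

**Theorem 1.** *Let $P$ be any target, $B\ge1$ an integer, $\rho>0$ and $R=\rho+\log|\Delta|$.*

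1. *Some estimator designed for $P$ has budget $5B$ and error $4R\,\mathcal E(B)$ on every test model of logit range $\rho$.*
2. *Let $\rho\ge4\log|\Delta|$. If an estimator with budget $B$, even one designed for $P$, has error $\epsilon$ on every GRU satisfying (2), then*
$$\epsilon\ge R\,\mathcal E(4B)/4000.$$
3. *If $P$ is an ISL, $\mathrm{BF}(B)$ has budget $2B$ and error $17R\,\mathcal E(B)$ on every test model of logit range $\rho$.*
4. *If $P$ is an FSL and $B\ge4\lambda u$, then for every $m\ge2\chi B$, $\mathrm{BF}(m)$ has error $68R\,\mathcal E(B)$ on the same test models.*

The target need not have full support. In particular, it may use top-$k$ or nucleus sampling.

Let $N^*(\epsilon)$ be the least budget of an estimator designed for $P$ that has error $\epsilon$ on all test models of logit range $\rho$. Define

$$\mathcal N(\epsilon)=\min_{\text{trunks }S}\Big\{|S|+\frac{R^2\log(1/\delta)}{\epsilon^2}\Big(\sum_{w\notin S}a_w\sqrt{d_S(w)}\Big)^2\Big\}.\tag{4}$$

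**Corollary 1.** *Let $\lambda<\infty$. The estimator $\mathrm{BF}$ reaches error $\epsilon$ with $O(\mathcal N(\epsilon)+1)$ tokens for an ISL and $O(\chi(\mathcal N(\epsilon)+\lambda u))$ tokens for an FSL. If $\rho\ge4\log|\Delta|$, then*

$$N^*(\epsilon)+\lambda u=\Theta\big(\mathcal N(\epsilon)+\lambda u\big).$$

*All implied constants are universal.*

The corrected bound of Anonymous (n.d.) corresponds to the single choice $S=\emptyset$ in (4). Indeed, Cauchy–Schwarz gives $\Phi(\emptyset)^2\le(L+1)/2$ for an ISL, and $\Phi(\emptyset)^2\le\|P\|_p^2\,\mathbb E_{w\sim\mathtt{PSO}}[|w|+1]$ for an FSL. So $\mathcal N(\epsilon)$ never exceeds, in order, the total length of the samples prescribed in Section 2.4.

The factor $\chi$ is the price of not knowing the target.

**Proposition 2.** *Let $k\ge2$, $|\Sigma|=k^3$, $\rho\ge4\log|\Delta|$, $\epsilon=\rho/(4k)$ and $\delta=1/4$. There is a family of FSLs, each with $\chi\le k$ and $\mathcal N(\epsilon)+\lambda u=O(k^2)$, such that any single estimator with error $\epsilon$ for all of them, on all GRUs satisfying (2), has budget at least $k^3/2$.*

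## 4 Entropy-based convergence bounds for CE estimation

Formula (4) can be bounded through the power sums that define Rényi entropies. For $s\in(0,1)$, let $Z_s=\sum_{w\in\Sigma^L}\vec P(w)^s$ for an ISL, and $Z_s=\sum_{w\in\Sigma^*}\vec P(w)^s$ for an FSL.

**Theorem 2.** *Let $s\in(0,1)$.*

1. *Every ISL satisfies $\mathcal N(\epsilon)\le L+2L\,Z_s^{2/(2-s)}\,(R^2u/\epsilon^2)^{s/(2-s)}$.*
2. *Every FSL with $\lambda<\infty$ satisfies $\mathcal N(\epsilon)\le1+2Z_s^{2/(2-s)}\,(\lambda R^2u/\epsilon^2)^{s/(2-s)}$.*
3. *For such an FSL, let $\alpha=\inf\{s:Z_s<\infty\}$. Then $\alpha\le\frac{\lambda\log|\Sigma|}{1+\lambda\log|\Sigma|}<1$, and for fixed $\delta$ and $\rho\ge4\log|\Delta|$,*
$$\limsup_{\epsilon\to0}\frac{\log N^*(\epsilon)}{\log(1/\epsilon)}=\frac{2\alpha}{2-\alpha}<2.$$
*The estimator $\mathrm{BF}$ attains this exponent.*

Part 3 applies to every bounded NARLM with *eos*. At $s=2/3$, the first two bounds are linear in both the norm and $1/\epsilon$, with a coefficient that depends on the target.

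As an example, let the target emit $\mathtt 0$, $\mathtt 1$ and *eos* with probabilities $\frac14,\frac14,\frac12$ at every step. Then $a_w=4^{-|w|}$ and $\alpha=1/2$, so the optimal exponent is $2/3$. An average over $N$ independent sequences, as in Amini et al. (2025) or Re et al. (2026), converges at rate $N^{-1/2}$ when its variance is finite and nonzero. Its exponent is therefore $2$. Caching lowers this only to $1$, since the expected number of distinct prefixes is of order $\sum_k2^k\min\{1,N4^{-k}\}=\Theta(\sqrt N)$.

## Conclusion

The number of tokens needed to estimate a cross-entropy is governed by one explicit functional of the target's prefix tree. The norm of the test model enters only as a scale factor. Best-first enumeration followed by rollouts is optimal for every fixed-horizon target, and it attains the optimal exponent for every bounded neural target with *eos*.

## Limitations

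**a. On the access model.** The upper bounds require the target's next-token probabilities. The lower bound concerns estimators that run the test model token by token. It does not cover those that inspect its weights or hidden states.

**b. On the meaning of optimality.** For each target, the lower bound is a worst case over test models, and the GRUs it uses can be very wide. A particular pair $(P,Q)$ may be easier.

**c. On FSLs with $\lambda=\infty$.** Parts 1 and 2 of Theorem 1 cover these targets, but the estimator must then be designed for the target.

**d. On the size of the gain.** For long sequences of high entropy, $\alpha$ is close to $1$ and the gain in the exponent is small. The constants are not optimized, and we report no experiments.

## References

A. Amini, T. Vieira, and R. Cotterell. 2025. Better estimation of the Kullback–Leibler divergence between language models. arXiv:2504.10637.

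Anonymous. n.d. Non-asymptotic convergence bounds for cross-entropy estimation between neural auto-regressive language models: Theoretical analysis. ACL submission.

N. S. Bakhvalov. 1959. On the approximate calculation of multiple integrals. *Vestnik MGU*, 4:3–18.

S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

R. Carrasco. 1997. Accurate computation of the relative entropy between stochastic regular grammars. *RAIRO Informatique Théorique et Applications*, 31.

K. Cho et al. 2014. Learning phrase representations using RNN encoder–decoder for statistical machine translation. In *EMNLP*.

W. G. Cochran. 1977. *Sampling Techniques*, 3rd edition. Wiley.

C. Cortes, M. Mohri, A. Rastogi, and M. D. Riley. 2006. Efficient computation of the relative entropy of probabilistic automata. In *LATIN*.

P. Fearnhead and P. Clifford. 2003. On-line inference for hidden Markov models via particle filters. *JRSS B*, 65.

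D. G. Horvitz and D. J. Thompson. 1952. A generalization of sampling without replacement from a finite universe. *JASA*, 47.

D. E. Knuth. 1975. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 29.

W. Kool, H. van Hoof, and M. Welling. 2019. Stochastic beams and where to find them. In *ICML*.

R. J. Kunsch and D. Rudolf. 2019. Optimal confidence for Monte Carlo integration of smooth functions. arXiv:1809.09890.

R. Liu, J. Regier, N. Tripuraneni, M. I. Jordan, and J. McAuliffe. 2019. Rao-Blackwellized stochastic gradients for discrete distributions. In *ICML*.

E. Price, K. Tian, Z. Xun, and Y. Zhu. 2026. Total variation distance estimation in autoregressive models. arXiv:2607.19510.

F. I. Re, S. Ghosh, T. Vieira, and R. Cotterell. 2026. Estimating great expectations under autoregressive language models with potentials. arXiv:2610.11399.

A. B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

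L. Vilnis, Y. Zemlyanskiy, P. Murray, A. Passos, and S. Sanghai. 2023. Arithmetic sampling: Parallel diverse decoding for large language models. In *ICML*.

## A Technical Results

### A.1 Concentration tools

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Let finitely many independent variables satisfy $\sum_i\mathbb E|X_i|^k\le\frac{k!}2Vb^{k-2}$ for all integers $k\ge2$. Then $X=\sum_i(X_i-\mathbb EX_i)$ satisfies $\log\mathbb Ee^{\pm sX}\le\frac{Vs^2}{2(1-bs)}$ for $0<s<1/b$. Consequently, $|X|\le\sqrt{2Vt}+bt$ except with probability $2e^{-t}$.

The number of rollouts completed by $\mathrm{BF}$ is random, so we need a version with a budget.

**Lemma 7.** *Let $(Y_i,D_i)$ be i.i.d. values and positive costs, with $\mu=\mathbb ED\le\tau$. Assume that $\mathbb ED^k\le k!\,\tau^{k-1}\mu$ for $k\ge1$, that $\mathbb E|Y|^k\le\frac{k!}2Vb^{k-2}$ for $k\ge2$, and that $m\ge8u\tau$. With probability at least $1-\delta$, the mean of the values completed within total cost $m$ differs from $\mathbb EY$ by at most*
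$$\sqrt{32uV\mu/m}+16ub\mu/m.$$

*Proof.* Let $n_0=\lceil m/(8\mu)\rceil$. Since $m/(8\mu)\ge u>1$, we have $n_0\le m/(4\mu)$. The moment bounds give $\mathbb Ee^{D/(2\tau)}\le1+\mu/\tau$. Hence
$$\Pr(D_1+\dots+D_{n_0}>m)\le e^{n_0\mu/\tau-m/(2\tau)}\le e^{-m/(4\tau)}\le\delta^2.$$

The running means $\bar Y_j$ form a reverse martingale. By Doob's inequality, the Chernoff bound for $\bar Y_{n_0}$ holds simultaneously for all $j\ge n_0$. Taking $t=2u$, we obtain
$$\sup_{j\ge n_0}|\bar Y_j-\mathbb EY|\le\sqrt{4uV/n_0}+2ub/n_0$$
except with probability $2\delta^2$. To conclude, use $1/n_0\le8\mu/m$ and $3\delta^2\le\delta$. □

### A.2 Proof of Lemma 1

*Part 1.* The prefixes $v\notin S$ of $w$ have $d_S(v)=1,\dots,d_S(w)$, and $d^s\le s\sum_{j=1}^dj^{s-1}$. Therefore
$$\Phi_s\le s\sum_{v\notin S}d_S(v)^{s-1}\sum_{w\succeq v}a_w\le s\lambda\Phi_{s-1}.$$
In particular, all moments are finite.

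*Part 2.* Cauchy–Schwarz and part 1 give $\Phi^2\le\Phi_0\Phi_1\le\lambda\Phi_0^2$ and $\Phi_1^2\le\Phi\,\Phi_{3/2}\le\frac32\lambda\Phi^2$.

For each $d\ge1$, the nodes with $d_S=d$ have disjoint subtrees, all outside $S$. Their total weight is thus at most $\Phi_0/\lambda_-$. So at least half of $\Phi_0$ lies on nodes with $d_S>\lambda_-/2$, and $\Phi\ge\frac12\Phi_0\sqrt{\lambda_-/2}\ge\frac13\sqrt{\lambda_-}\,\Phi_0$.

*Part 3.* For $y\ge0$ we have $y-y^3\le\min\{1,y\}\le y$. This gives the upper bound, and also
$$\Psi_\beta\ge\sqrt\beta\,(\Phi-\beta\Phi_{3/2})\ge\sqrt\beta\,\Phi\,(1-\tfrac32\beta\lambda).\qquad\square$$

### A.3 Proof of Proposition 1

Let $Q_0$ be the memoryless model with logit $3\rho/8$ on $\mathtt 0$, logit $-3\rho/8$ on $\mathtt 1$, and logit $0$ elsewhere. It is a GRU satisfying (2), with one unit held at $3/4$ and output weights $\pm T\rho/2$.

Put $t=2\epsilon/(k\rho)\le1/4$. In the FSL case, let $P_\pm$ output $\mathtt 1^k$ with probability $\frac12\pm t$, and $\mathtt 0^k$ otherwise. In the ISL case, use $\mathtt 1^\infty$ and $\mathtt 0^\infty$. The two cross-entropies differ by $2tk\cdot3\rho/4=3\epsilon$, so the estimator distinguishes $P_+$ from $P_-$.

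Each sample can be simulated from one coin of bias $\frac12\pm t$. The KL divergence between these coins is at most $4t^2/(\frac14-t^2)\le22t^2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Thus $2\delta\ge\frac12e^{-22Nt^2}$, which is the claim. □

### A.4 Proofs of the upper bounds

#### A.4.1 Proof of Lemma 2

Let $S$ attain $\mathcal E(B)$, and write $d=d_S$. Call $w$ *near* if $a_w>0$ and $1\le d(w)\le B/u$, and *far* if $d(w)>B/u$. There are finitely many near nodes. With $\Gamma=\sum_{\text{near}}a_w\sqrt{d(w)}$, we have
$$\mathcal E(B)=\Gamma\sqrt{u/B}+\sum_{\text{far}}a_w.$$

Select each near node independently with probability $\pi_w=\min\{1,Ba_w/(\Gamma\sqrt{d(w)})\}$. Evaluate $S$ and the paths to the selected nodes, aborting if this takes more than $5B$ calls. Output the Horvitz–Thompson (1952) estimate
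$$\sum_{w\in S}a_wf(w)+\sum_{w\text{ selected}}a_wf(w)/\pi_w.$$

The cost beyond $S$ is at most $C=\sum_{\text{selected}}d(w)$. We have $\mathbb EC\le B$, and each term is at most $B/u$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{uC/B}\le e^{2u}$. So $\Pr(C>4B)\le\delta^2$.

In the estimate, only the terms with $\pi_w<1$ are random. Each is at most $R\Gamma\sqrt{d(w)}/B\le b:=R\Gamma/\sqrt{uB}$, and their second moments sum to at most $V:=R^2\Gamma^2/B$. Bernstein's inequality with $t=2u$ bounds the deviation by $4R\Gamma\sqrt{u/B}$, except with probability $2\delta^2$. The bias is at most $R\sum_{\text{far}}a_w$. Adding the two bounds proves the lemma, since $3\delta^2\le\delta$. □

#### A.4.2 Proof of Lemma 3

We begin with two observations that hold for both ISLs and FSLs. First, the priority $a_wh(w)$ does not increase along a path, so $G$ consists of $m$ nodes of largest priority, unless it already contains all nodes of positive weight. In that case the output is exact. Second, a rollout visits a node $w\succeq v$, with $v\in\mathcal F$, with probability $a_wh(v)/H$. Hence
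$$\mathbb EY=\sum_{v\in\mathcal F}\sum_{w\succeq v}a_wf(w).$$

Now let $P$ be an ISL and $m=B$. Write $\ell(v)=L-|v|$ and $\varphi(j)=\min\{1,\sqrt{j/\ell_0}\}$. A rollout from $v\in\mathcal F$ costs $D=\ell(v)=h(v)^2\le\ell_0$, and its value satisfies $0\le Y\le RH\sqrt D$.

If $H>0$, apply Lemma 7 with $\tau=\ell_0$, $V=R^2H^2\mu$ and $b=RH\sqrt{\ell_0}$. Since $u/m=1/(8\ell_0)$, the deviation is at most
$$\frac{4RH\mu}{\sqrt{\ell_0}}=4R\sum_{v\in\mathcal F}a_v\,\ell(v)\,\varphi(\ell(v)).$$
If $H=0$, there is no deviation. Each deleted node $v$ has $\varphi(\ell(v))=1$ and contributes a bias of at most $Ra_v\ell(v)$.

For $j\le\ell$ we have $\varphi(j)\ge\sqrt{j/\ell}\,\varphi(\ell)$, so $\sum_{j\le\ell}\varphi(j)\ge\frac23\ell\varphi(\ell)$. The total error is therefore at most
$$6R\sum_{v\in\partial G}a_v\sum_{j\le\ell(v)}\varphi(j)=6R\,\Psi_{1/\ell_0}(G).$$

By (3), every trunk satisfies $\Psi_{1/\ell_0}(S)=\ell_0^{-1/2}\sum_{w\notin S}a_wh(w)$. So $G$ minimizes $\Psi_{1/\ell_0}$ among trunks of size at most $B$. Finally, $\Psi_{1/\ell_0}\le\sqrt8\,\Psi_{u/B}$ and $6\sqrt8<17$. □

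#### A.4.3 Proof of Lemma 4

We may assume $H>0$, so that $|G|=m$. A rollout visits each $w\notin G$ with probability $a_w/H$, and there is no bias. Its cost $D$ has mean $\mu=\Phi_0(G)/H\le\lambda$.

The inequality $D^k\le k\sum_{j\le D}j^{k-1}$ gives $\mathbb ED^k\le k\Phi_{k-1}(G)/H$. By Lemma 1,
$$\mathbb ED^k\le k!\,\lambda^{k-1}\mu\quad(k\ge1),\qquad\mathbb ED^k\le k!\,\lambda^{k-2}\Phi_1(G)/H\quad(k\ge2).$$

Also $0\le Y\le RHD$ and $m\ge8\lambda u$. Lemma 7, with $\tau=\lambda$, $V=2R^2H\Phi_1(G)$ and $b=RH\lambda$, bounds the error by

$$8R\sqrt{u\,\Phi_0(G)\Phi_1(G)/m}+16R\lambda u\,\Phi_0(G)/m.\tag{5}$$

Let $S$ attain $\mathcal E(B)$. Since $G$ consists of the $m\ge B$ heaviest nodes, Lemma 1 gives
$$\Phi_0(G)\le\Phi_0(S)\le3\chi\,\Phi(S)/\sqrt\lambda.$$

Let $\theta$ be the least weight in $G$. As $|G\setminus S|\ge m/2$, we have $\theta\le2\Phi_0(S)/m$. Every node of $S\setminus G$ has weight at most $\theta$. Using $\Phi_1(G)=\sum_{v\notin G}\sum_{w\succeq v}a_w$, and the same identity for $S$, we obtain
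$$\Phi_1(G)\le\Phi_1(S)+\lambda\theta B\le\sqrt{2\lambda}\,\Phi(S)+\lambda\Phi_0(S)/\chi\le5\sqrt\lambda\,\Phi(S).$$

Substitute these two bounds into (5), and use $m\ge2\chi B$ and $B\ge4\lambda u$. The error is at most
$$\big(8\sqrt{7.5}+12\big)R\,\Phi(S)\sqrt{u/B}\le34R\,\Phi(S)\sqrt{u/B}\le68R\,\Psi_{u/B}(S).$$
The last step is part 3 of Lemma 1. □

### A.5 Proofs of the lower bound

#### A.5.1 Proof of Lemma 5

Put $\beta=u/(4B)$. For a trunk $S$ and a node $w\notin S$, let $r_S(w)$ be the prefix of $w$ that lies in $\partial S$, and let
$$k_S(w)=\lfloor\log_2d_S(w)\rfloor,\qquad\varphi_S(w)=\min\big\{1,\sqrt{\beta2^{k_S(w)}}\big\}.$$
For a second trunk $A$, define
$$M(S)=\sum_{w\notin S}a_w\varphi_S(w),\qquad U(S,A)=\sum_{w\notin S:\ r_S(w)\notin A}a_w\varphi_S(w).$$

Let $M_*=\min_{|S|\le4B}M(S)$. Then $M_*\ge\mathcal E(4B)/\sqrt2$, so it suffices to prove $\eta\ge M_*/128$. Suppose instead that $\eta<M_*/128$.

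**Step 1: a mixture of trunks.** Let $A$ be any random trunk of size at most $B$. The set $S=\{v:\Pr(v\in A)\ge1/4\}$ is a trunk of size at most $4B$. Each node of $\partial S$ lies outside $A$ with probability at least $3/4$, so
$$\mathbb E\,U(S,A)-\tfrac12M(S)\ge\tfrac14M(S)\ge\tfrac14M_*.$$
By the minimax theorem for finite games, there is a distribution $\nu$ on trunks of size at most $4B$ such that, for every trunk $A$ with $|A|\le B$,

$$\sum_S\nu_S\,U(S,A)\ge\frac12\sum_S\nu_S\,M(S)+\frac{M_*}4.\tag{6}$$

**Step 2: the random input.** Take independent standard Gaussians $g_i$, indexed by the finitely many triples $i=(S,r_S(w),k_S(w))$ with $\nu_S>0$ and $w\notin S$. Set
$$\xi_w=\sum_{S\not\ni w}\sqrt{\nu_S}\;g_{(S,r_S(w),k_S(w))}.$$
Each $\xi_w$ is a centered Gaussian of variance at most $1$. Let $x_w$ be $\xi_w/4$ clipped to $[-1,1]$, and put $I(g)=\sum_wa_wx_w$. Define a shift vector by
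$$\zeta_{(S,v,k)}=\tfrac18\sqrt{\nu_S}\,\min\big\{1,\sqrt{\beta2^k}\big\}.$$

Run the algorithm on $x$. Let $A$ be the trunk it reads, and $\hat I$ its output. Let $J$ be the set of indices that occur in $\xi_w$ for some $w\in A$.

**Step 3: the shift is small on $J$.** Let $n_v=|\{w\in A:w\succeq v\}|$. If $(S,v,k)\in J$, then $A$ contains a path of at least $2^k$ nodes starting at $v$, so $2^k\le n_v$. The subtrees rooted in $\partial S$ are disjoint. Hence
$$\sum_{i\in J}\zeta_i^2\le\frac1{64}\sum_S\nu_S\sum_{v\in\partial S}2\beta n_v\le\frac{\beta B}{32}=\frac u{128}.$$

Reveal the coordinates in $J$ one at a time, as the algorithm needs them. Each new index is determined by the algorithm's random seed and the earlier values. Thus $X=\sum_{i\in J}\zeta_ig_i$ is a sum of martingale differences, and $\mathbb EX^2\le u/128$. By Chebyshev's inequality, $|X|\le\sqrt{u/32}$ with probability at least $3/4$. On that event, since $u\ge\log4$,

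$$\Lambda_\pm:=\exp\Big(\pm X-\frac12\sum_{i\in J}\zeta_i^2\Big)\ge e^{-\sqrt{u/32}-u/256}\ge\delta^{1/6}.\tag{7}$$

**Step 4: the shift outside $J$ moves the sum.** Let $g^\pm$ equal $g$ on $J$, and $g\pm\zeta$ outside $J$. With the same seed, the algorithm runs identically on $g$, $g^+$ and $g^-$.

Passing from $g$ to $g^\pm$ changes $\xi_w$ by $\pm s_w/8$, where
$$0\le s_w\le\bar\varphi_w:=\sum_{S\not\ni w}\nu_S\varphi_S(w)\le1.$$
If $v\notin A$, no index $(S,v,k)$ belongs to $J$, because $A$ is prefix-closed. Therefore $\sum_wa_ws_w\ge\sum_S\nu_SU(S,A)$.

Clipping is monotone, and it has no effect on either shifted value when $|\xi_w|\le3$. Thus
$$I(g^+)-I(g^-)\ge\frac1{16}\Big(\sum_S\nu_SU(S,A)-\sum_wa_w\bar\varphi_w\mathbf 1\{|\xi_w|>3\}\Big).$$

We have $\Pr(|\xi_w|>3)<1/200$ and $\sum_wa_w\bar\varphi_w=\sum_S\nu_SM(S)$. By Markov's inequality, the subtracted sum is at most $\frac12\sum_S\nu_SM(S)$ with probability at least $0.99$. On that event, (6) gives

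$$I(g^+)-I(g^-)\ge M_*/64>2\eta.\tag{8}$$

**Step 5: change of measure.** The algorithm is correct on every input. So it fails with probability at most $\delta$ when the Gaussian vector has mean $\pm\zeta$.

For a fixed set $J_0$, the event $\{J=J_0\}$, and the output on that event, depend only on the seed and the coordinates in $J_0$. On this event, remove the mean by a change of density on $J_0$ and by a translation outside $J_0$. Summing over $J_0$ gives
$$\delta\ge\mathbb E\big[\Lambda_\pm\mathbf 1\{|\hat I-I(g^\pm)|>\eta\}\big],$$
where the expectation is under the centered law.

Inequalities (7) and (8) hold together with probability at least $0.74$. When (8) holds, at least one of the two indicators equals $1$. Adding the inequalities for the two signs gives $2\delta\ge0.74\,\delta^{1/6}$, that is, $\delta^{5/6}\ge0.37$. This contradicts $\delta^{5/6}\le4^{-5/6}<0.32$. □

#### A.5.2 Proof of Lemma 6

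On reading $\sigma$, a GRU (Cho et al., 2014) updates its state by
$$\mathbf h'=\mathbf z\odot\mathbf h+(1-\mathbf z)\odot\tanh\big(\mathbf b_\sigma+\mathbf U(\mathbf r\odot\mathbf h)\big).$$
The gates $\mathbf z$ and $\mathbf r$ are sigmoids of affine functions of $\mathbf h$ and the token embedding. With one-hot embeddings, they can be any functions of $\sigma$ with values in $(0,1)$. We take $\mathbf z\equiv1/8$ and $\mathbf b_\sigma=0$.

For each $v\in\Sigma^{\le K}$, create units $(v,j)$ for $j\in\Sigma\cup\{*\}$. Give them the same initial value and the same incoming weights, so that they share a value $\psi_v(w)$ after reading $w$. Let the reset gate of $(v,j)$ be $3/4$ when $\sigma=j$, and $1/2$ otherwise. Then
$$4\big(\mathbf r_{(v,j)}-\mathbf r_{(v,*)}\big)\psi_v(w)=\mathbf 1\{\sigma=j\}\,\psi_v(w).$$
So the argument of $\tanh$ in any unit can be any linear combination of these products.

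Start the units of $w_\varnothing$ at $1$ with no incoming weights, so that $\psi_{w_\varnothing}(w)=8^{-|w|}$. Start the others at $0$, and set
$$\psi_{vj}(w\sigma)=\tfrac18\psi_{vj}(w)+\tfrac78\tanh\big(\mathbf 1\{\sigma=j\}\,\psi_v(w)\big).$$
By induction, $\psi_v(w)$ is positive if $v$ is a subsequence of $w$, and zero otherwise. When strings are ordered by length, the matrix $(\psi_v(w))_{v,w\in\Sigma^{\le K}}$ is triangular with positive diagonal. It is therefore invertible.

Since $|8y_{w\sigma}-y_w|/7\le27/28$, there are coefficients $c_{v,\sigma}$ such that
$$\sum_vc_{v,\sigma}\psi_v(w)=\operatorname{artanh}\frac{8y_{w\sigma}-y_w}7\qquad(|w|<K,\ \sigma\in\Sigma).$$
Add one unit, started at $y_{w_\varnothing}$, whose $\tanh$ argument is this combination. By induction, its value after reading $w$ is $y_w$. □

### A.6 Proofs of the results in Section 3.2

#### A.6.1 Proof of Theorem 1

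Parts 1, 3 and 4 are Lemmas 2, 3 and 4, since logit range $\rho$ implies $0\le f\le R$.

For part 2, consider a test model whose logits at $w$ are $\rho y/2$ on $\mathtt 0$, $-\rho y/2$ on $\mathtt 1$, and $0$ elsewhere. Then
$$f(w)=\log\big(e^{\rho y/2}+e^{-\rho y/2}+|\Delta|-2\big)-\frac{\rho y}2\big(P(\mathtt 0|w)-P(\mathtt 1|w)\big).$$
At $y=0$ this equals $\log|\Delta|\le\rho/4$. The average of its values at $y=\pm3/4$ is at least $3\rho/8$. By continuity, for each $x_w\in[-1,1]$ there is a least $y_w\in[-\frac34,\frac34]$ with
$$f(w)=\frac\rho{16}(5+x_w).$$

Take $K=L-1$ for an ISL, and any $K\ge4B$ for an FSL. Let $t_K$ be the total weight of the nodes of $\mathcal V$ longer than $K$. Given $x\in[-1,1]^{\Sigma^{\le K}}$, realize the values $y_w$ by Lemma 6. Connect the distinguished unit to $\mathtt 0$ and $\mathtt 1$ with output weights $\pm T\rho/2$, and set all other output weights to zero. This GRU satisfies (2).

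An estimator with budget $B$ stays within $\Sigma^{\le K}$. There, the reply to `NEXT`$(w)$ is determined by $x_w$ and the fixed target. By (1), the estimator yields an algorithm for $\sum_{|w|\le K}a_wx_w$ with error $16(\epsilon+Rt_K)/\rho$. Truncating the tree lowers $\mathcal E(4B)$ by at most $t_K$. Lemma 5 therefore gives
$$16(\epsilon+Rt_K)/\rho\ge(\mathcal E(4B)-t_K)/182.$$

For an ISL, $t_K=0$. For an FSL, $t_K\to0$ as $K\to\infty$. Since $\rho\ge4R/5$, we conclude that $\epsilon\ge R\,\mathcal E(4B)/3640$. □

#### A.6.2 Proof of Corollary 1

Let $S$ attain (4). For every positive integer $B\ge\mathcal N(\epsilon)$,
$$R\,\mathcal E(B)\le R\,\Phi(S)\sqrt{u/B}\le\epsilon\sqrt{\mathcal N(\epsilon)/B}.$$
Parts 1, 3 and 4 of Theorem 1 now give all the upper bounds.

Conversely, let $B=N^*(\epsilon)+\lceil\lambda u\rceil$. Part 2 provides a trunk $S$ with $|S|\le4B$ and $R\,\Psi_{u/(4B)}(S)\le4000\epsilon$. Since $u/(4B)\le1/(4\lambda)$, Lemma 1 gives $R\,\Phi(S)\sqrt{u/(4B)}\le8000\epsilon$. Hence $\mathcal N(\epsilon)\le4(1+8000^2)B$. □

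#### A.6.3 Proof of Proposition 2

Let $P_\circ$ emit a uniform token of $\Sigma$ and then *eos*. For $j\in\Sigma$, let $P_j$ be the same, except that the first token $j$ is followed by $\mathtt 1^{k^2-1}$ and then *eos*. After a prefix of probability zero, all these targets emit *eos*.

Each target has $\lambda\le k^2$, and so $\chi\le k$. Each also has $\Phi(\{w_\varnothing\})\le1+k^{-3}\cdot k^2\cdot k=2$. Thus $\mathcal N(\epsilon)\le1+4R^2u/\epsilon^2=O(k^2)$.

With the test model $Q_0$ of Section A.3,
$$CE(P_j,Q_0)-CE(P_\circ,Q_0)\ge\frac{k^2-1}{k^3}\cdot\frac{3\rho}4>2\epsilon.$$

Run an estimator with budget $B$ on $P_\circ$. Some one-token prefix $j$ is queried with probability at most $B/k^3$. Unless it is queried, the run is identical to the run on $P_j$. The estimator therefore fails on $P_j$ with probability at least $3/4-B/k^3$. This must be at most $1/4$, so $B\ge k^3/2$. □

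### A.7 Proof of Theorem 2

If $p_1\ge p_2\ge\dots\ge0$ and $\sum_jp_j^s=Z_s<\infty$, then $p_{k+1}^s\le Z_s/k$. This gives the standard tail estimate

$$\sum_{j>k}p_j\le p_{k+1}^{1-s}Z_s\le Z_s^{1/s}k^{1-1/s}.\tag{9}$$

For $X>0$, the choice $k=\lceil Z_s^{2/(2-s)}X^{s/(2-s)}\rceil$ gives

$$k+XZ_s^{2/s}k^{2-2/s}\le1+2Z_s^{2/(2-s)}X^{s/(2-s)}.\tag{10}$$

*Part 1.* Let $S$ consist of the proper prefixes of the $k$ most probable sequences of length $L$. Then $|S|\le kL$. At each level, the probability outside $S$ is at most that of the remaining sequences. So $\Phi_0(S)$ is at most the right side of (9). Use $\Phi^2\le L\Phi_0^2$, and apply (10) with $X=R^2u/\epsilon^2$.

*Part 2.* We may assume $Z_s<\infty$. Let $S$ consist of the $k$ heaviest nodes, with ties broken in favor of shorter strings. This is a trunk. Use (9) and $\Phi^2\le\lambda\Phi_0^2$, and apply (10) with $X=\lambda R^2u/\epsilon^2$.

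*Part 3.* Let $q_k=\sum_{|w|\ge k}a_w$. The definition of $\lambda$ gives $q_0\le\lambda$ and $q_k\le\lambda(q_k-q_{k+1})$. Hence $q_k\le\lambda e^{-k/\lambda}$. By Hölder's inequality,
$$\sum_{|w|=k}a_w^s\le|\Sigma|^{k(1-s)}\lambda^se^{-ks/\lambda}.$$
This is summable when $(1-s)\log|\Sigma|<s/\lambda$, which proves the bound on $\alpha$.

By part 2 and Corollary 1, $\mathrm{BF}$ needs $O(\epsilon^{-2s/(2-s)})$ tokens for each $s\in(\alpha,1)$. The upper limit is therefore at most $2\alpha/(2-\alpha)$.

Conversely, suppose that $N^*(\epsilon)=O(\epsilon^{-\kappa})$ for some $\kappa\in(0,2)$. By Corollary 1, $\mathcal N(\epsilon)\le C\epsilon^{-\kappa}$ for some $C$ and all small $\epsilon$. For a large integer $k$, choose $\epsilon$ with $C\epsilon^{-\kappa}=k$. The trunk attaining (4) then has at most $k$ nodes, and
$$\Phi_0(S)\le\Phi(S)=O(\epsilon\sqrt k)=O(k^{1/2-1/\kappa}).$$

At least $k$ of the $2k$ heaviest nodes lie outside $S$. So the $2k$-th largest weight is $O(k^{-1/2-1/\kappa})$, and $Z_s<\infty$ whenever $s>2\kappa/(2+\kappa)$. It follows that $\alpha\le2\kappa/(2+\kappa)$, that is, $\kappa\ge2\alpha/(2-\alpha)$. □
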